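# ON PSEUDO-DIFFERENTIABILITY IN ALMOST EVERY DIRECTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We compare the second order and the parabolic pseudo-derivatives (epi-derivatives) of a closed convex function on $\mathbb R^n$ at one fixed point where it has a subgradient, without assuming parabolic regularity. If the parabolic derivative exists and is proper in almost every direction, then in almost every direction the second order derivative exists too, and the two are conjugate. If the parabolic quotients are bounded, the reverse implication holds for almost every subgradient. Both results hold separately for the faces, respectively the normal cones, of each dimension of the subdifferential, on their relative interiors. Two planar examples show that the two meanings of "almost every" cannot be exchanged.

2020 *Mathematics Subject Classification.* 49J52, 26B25, 52A41.

*Key words and phrases.* Pseudo-differentiability, epiconvergence, parabolic regularity, sections of convex functions, Fatou theorems.

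## 1. INTRODUCTION

Second order nonsmooth analysis uses two kinds of difference quotients. The first subtracts a linear function given by a subgradient $v^*$, and leads to Rockafellar's second order pseudo-derivative $f''_{x,v^*}$ [16], now usually called the second order epi-derivative. The second follows parabolas, after Ben-Tal and Zowe [2], and leads to the parabolic pseudo-derivative $d^2f(x;v,\cdot)$. The former gives sufficient optimality conditions, while the latter has a simple chain rule. One would like to pass between them by the formula

$$f''_{x,v^*}(v)=\inf_w\{d^2f(x;v,w)-\langle v^*,w\rangle\},\tag{1}$$

where $v^*$ lies in the face $K_v$ of $K=\partial f(x)$ exposed by $v$.

Rockafellar proved (1) for compositions involving piecewise linear-quadratic functions. Cominetti [8, Theorem 3.7] obtained it for convex $f$, together with the existence of the parabolic derivative, when for each $v^*\in K_v$ the function $f''_{x,v^*}$ exists and

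$$f''_{x,v^*}(v)=\lim_{t\downarrow0}\frac{f(x+tv)-f(x)-t\langle v^*,v\rangle}{t^2/2}<\infty.\tag{H}$$

He also explained why (H) is hard to check. The theorem of Salinetti and Wets [18] gives it in the interior of $\operatorname{dom}f''_{x,v^*}$, but this domain lies in a normal cone to $K$, which is often just a ray.

Later work made the duality into a hypothesis, called parabolic regularity [17, Definition 13.65], and verified it for structured classes of sets and functions [3, 13, 14]. In particular, Mohammadi and Sarabi [14] deduce the existence of $f''_{x,v^*}$ from parabolic differentiability together with parabolic regularity.

We ask *in how many directions* (H) and (1) can fail for an arbitrary convex function on $\mathbb R^n$ at an arbitrary point. Alexandrov's theorem and genericity results such as [10] do not address this, since they let the point move. At a prescribed point neither derivative need exist. We show that the existence of one forces that of the other almost everywhere:

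- If the ordinary limit in (H) exists and is finite for almost every $v$, then (H) holds for almost every $v$ (Corollary 4.4).
- Measure the directions with $\dim K_v=k$ by $(n-k)$-dimensional Hausdorff measure. If the parabolic derivative exists and is proper for almost all of them, then for almost all of them $f''_{x,v^*}$ exists and satisfies (1) for every $v^*$ in the relative interior of $K_v$ (Theorem 4.2).
- When the parabolic quotients are bounded, a symmetric result leads from $f''$ to $d^2f$, with "almost all" now referring to subgradients (Theorem 4.3).

The change of measure is necessary. We construct a convex function on the plane which is twice pseudo-differentiable at $0$ relative to every subgradient, but has parabolic derivatives only along countably many rays. A second example has the opposite behavior.

The results come from one theorem on families of convex functions. As in the local Fatou theorem [6], boundedness implies that different approach regions give the same limit almost everywhere. The exceptional set is shown to be porous, an idea going back to Dolženko [9]. Here the holes are not balls but sections of a convex function, whose eccentricity is uncontrolled. Related almost everywhere formulas occur in convex geometry, for families whose difference quotients converge uniformly [12]. We assume no uniformity.

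## 2. DEFINITIONS AND PRELIMINARY RESULTS

We write $B(a,r)$ for closed Euclidean balls, "ri" for relative interior, $\chi_C$ for the indicator function of $C$ and $g^*$ for the conjugate of $g$. Outer Lebesgue measure is denoted by "vol" and Hausdorff measures by $\mathcal H^m$.

For a family $(g_t)_{t>0}$ of extended real functions on $\mathbb R^n$, the *lower epilimit* and the *lower nontangential limit* are

$$\underline{\operatorname{elim}}\,g_t(a)=\lim_{r\downarrow0}\liminf_{t\downarrow0}\inf_{B(a,r)}g_t,\qquad \underline{\operatorname{nlim}}\,g_t(a)=\lim_{R\to\infty}\liminf_{t\downarrow0}\inf_{B(a,Rt)}g_t .$$

The upper limits $\overline{\operatorname{elim}}$ and $\overline{\operatorname{nlim}}$ are defined with $\limsup$. Clearly

$$\underline{\operatorname{elim}}\,g_t(a)\le\underline{\operatorname{nlim}}\,g_t(a)\le\liminf_{t\downarrow0} g_t(a),$$

and likewise for upper limits. The family *epiconverges* when its two epilimits agree everywhere. In $\mathbb R^n$ this is the same as Mosco-convergence.

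We use two standard facts [17, Theorems 7.6, 7.17 and 11.34]. Every sequence of convex functions has an epiconvergent subsequence, whose limit is convex and lower semicontinuous. By the theorem of Wijsman and Mosco, closed proper convex functions $g_t$ epiconverge to such a function $g$ if and only if $g_t^*$ epiconverges to $g^*$.

**Lemma 2.1.** *Let the $g_t$ be convex and let $N$ be a nonempty closed convex set. Suppose that the lower epilimit is $+\infty$ outside $N$, and that both epilimits are equal and finite on a dense subset $D$ of $N$. Then $g_t$ epiconverges to a closed proper convex function.*

*Proof.* Let $g$ be the epilimit along some sequence $t_j\downarrow0$. It is convex, lower semicontinuous and finite on $D$, hence proper, and $\operatorname{ri}N\subset\operatorname{dom}g\subset N$. Its values on $D$ determine it on $\operatorname{ri}N$ by continuity, and then everywhere by closedness. Thus all such limits coincide. $\square$

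From now on $f$ is a closed proper convex function on $\mathbb R^n$, and $x$ is a point with $K=\partial f(x)\ne\emptyset$. The first order pseudo-derivative $f'_x$ is the support function of $K$ [8, Proposition 3.3]. Put

$$K_v=\partial f'_x(v)=\{v^*\in K:\langle v^*,v\rangle=f'_x(v)\}.$$

Thus $v^*\in K_v$ if and only if $v$ lies in the normal cone $N_K(v^*)$. For $v^*\in K$ and $v\in\operatorname{dom}f'_x$ let

$$\Delta_t^{v^*}(u)=\frac{f(x+tu)-f(x)-t\langle v^*,u\rangle}{t^2/2},\qquad D_t^v(w)=\frac{f(x+tv+\frac12t^2w)-f(x)-tf'_x(v)}{t^2/2}.$$

Their epilimits, when they exist, are $f''_{x,v^*}$ and $d^2f(x;v,\cdot)$. We have $\Delta_t^{v^*}\ge0$, and for $v^*\in K_v$,

$$D_t^v(w)-\langle v^*,w\rangle=\Delta_t^{v^*}(v+\tfrac12tw).\tag{2}$$

**Definition 2.2.** We call $f$ *parabolically bounded* in the direction $v$ if there is $R>0$ such that $\inf_{B(0,R)}D_t^v<R$ for all small $t$.

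This holds if $\limsup_{t\downarrow0}D_t^v(0)<\infty$, and also if $d^2f(x;v,\cdot)$ exists and is proper. It implies that, for small $t$,

$$(D_t^v)^*(w^*)\ge-R(1+\|w^*\|)\qquad(w^*\in\mathbb R^n).\tag{3}$$

The next proposition shows that conjugation exchanges the two kinds of limits. The idea of conjugating $D_t^v$ is taken from [8].

**Proposition 2.3.** *Let $v^*\in K_v$.*

(a) *We have*
$$\underline{\operatorname{nlim}}\,\Delta_t^{v^*}(v)=\inf_w\{\underline{\operatorname{elim}}\,D_t^v(w)-\langle v^*,w\rangle\}.$$
*If $d^2f(x;v,\cdot)$ exists, the upper nontangential limit has the same value.*

(b) *We have $\underline{\operatorname{nlim}}\,(D_t^v)^*(v^*)=-\overline{\operatorname{elim}}\,\Delta_t^{v^*}(v)$, and the same holds with lower and upper limits exchanged.*

(c) *If $f$ is parabolically bounded in the direction $v$, then $\underline{\operatorname{elim}}\,(D_t^v)^*(v^*)=-\overline{\operatorname{nlim}}\,\Delta_t^{v^*}(v)$.*

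*Proof.* Put $g_t=D_t^v-\langle v^*,\cdot\rangle$. By (2), $\inf_{B(v,Rt)}\Delta_t^{v^*}=\inf_{B(0,2R)}g_t$. The lower and upper limits of this quantity are at most the corresponding epilimits of $g_t$ at any $w$ with $\|w\|<2R$. By compactness, its lower limit is at least $\inf_w\underline{\operatorname{elim}}\,g_t(w)$. This gives (a).

Fenchel's duality theorem and (2) give

$$\inf_{B(v^*,Rt)}(D_t^v)^*=-\inf_u\{\Delta_t^{v^*}(u)+2R\|u-v\|\},$$

$$\inf_{B(v,Rt)}\Delta_t^{v^*}=-\inf_{w^*}\{(D_t^v)^*(w^*)+2R\|w^*-v^*\|\}.$$

If a function $g$ satisfies $g\ge-C(1+\|\cdot-a\|)$ and $2R\ge C$, then for every $r>0$,

$$\min\Big\{\inf_{B(a,r)}g,\ (2R-C)r-C\Big\}\le\inf_u\{g(u)+2R\|u-a\|\}\le\inf_{B(a,r)}g+2Rr.$$

So for a family with a common bound $C$, the lower and upper limits of the penalized infima tend to the two epilimits as $R\to\infty$. Apply this to $\Delta_t^{v^*}\ge0$ for (b), and use (3) for (c). $\square$

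## 3. A FATOU THEOREM FOR FAMILIES OF CONVEX FUNCTIONS

In this section $\varphi$ is a closed proper convex function on $\mathbb R^n$. At a point of differentiability $a$ we write $\ell_a$ for its tangent affine function. Given a radius $\delta>0$, we consider the truncated sections

$$S(a,h)=\{u\in B(a,\delta):\varphi(u)\le\ell_a(u)+h\},\qquad h>0.$$

These are convex bodies. We recall that a convex body $S$ with centroid $s_0$ satisfies $s_0-S\subset n(S-s_0)$ [19, §2.3], and hence

$$S-S\subset(n+1)(S-s_0).\tag{4}$$

Covering lemmas for sections are familiar under a doubling condition on the Monge–Ampère measure [5]. The following one needs no such condition. Its key step is the engulfing argument for Macbeath regions [11].

**Lemma 3.1.** *Let $\delta>0$, $0<\varepsilon<1$, and let $U$ be measurable. Let $P$ be a set of points of differentiability of $\varphi$. Suppose that for each $a\in P$ there is $h_a\in(0,1]$ such that $S(a,h_a)\cap U$ contains a translate of $\varepsilon S(a,h_a)$. Then $\operatorname{vol}P\le C\operatorname{vol}U$, where $C$ depends only on $n$ and $\varepsilon$.*

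*Proof.* Put $S_a=S(a,h_a)$, $M_a=S_a-S_a$ and $\gamma=\varepsilon/(2n+2)$. By (4) there is $w_a$ with $w_a+2\gamma M_a\subset S_a\cap U$. Let $Q_a=w_a+\gamma M_a$.

Suppose that $w\in Q_a\cap Q_b$ and $h_b\le2h_a$. For $y\in\gamma M_b$ we have $w\pm y\in S_b$. Therefore $\|y\|\le\delta$ and

$$\varphi(w+y)+\varphi(w-y)-2\varphi(w)\le2h_b\le4h_a .$$

The function $\varphi-\ell_a$ is nonnegative and is at most $h_a$ at $w$, so it is at most $6h_a$ at $w\pm y$. Since it vanishes at $a$, both points $a+(w\pm y-a)/6$ lie in $S_a$. Subtracting gives $y\in3M_a$. Consequently

$$b\in w+M_b\subset w_a+(\gamma+3/\gamma)M_a .$$

For $j=0,1,\dots$ in turn, select a maximal disjoint family of sets $Q_a$ with $2^{-j-1}<h_a\le2^{-j}$ which miss those already selected. The selected sets are countably many disjoint subsets of $U$, and every $Q_b$ meets a selected $Q_a$ with $h_b\le2h_a$. Hence $\operatorname{vol}P\le(1+3/\gamma^2)^n\operatorname{vol}U$. $\square$

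As a first application we obtain a weak form of the disintegration theorem of Caravenna and Daneri [7].

**Lemma 3.2.** *Let $\operatorname{vol}Z=0$. For almost every point of differentiability $a$, the complement of $Z$ is dense in the face $\Phi_a=\{\varphi=\ell_a\}$.*

*Proof.* For $j\in\mathbb N$, let $P_j$ be the set of $a$ for which some $b\in\Phi_a\cap B(a,j)$ satisfies $\Phi_a\cap B(b,1/j)\subset Z$. Take $\delta=j$, $\varepsilon=1/(2j^2)$ and an open set $U\supset Z$.

The compact sets $b+\varepsilon(S(a,h)-b)\subset S(a,h)$ decrease to a subset of $\Phi_a\cap B(b,1/j)$ as $h\downarrow0$. They therefore lie in $U$ for small $h$. Lemma 3.1 gives $\operatorname{vol}P_j\le C\operatorname{vol}U$, and the right side can be made arbitrarily small. $\square$

Now let $(\varphi_t)_{t>0}$ be any family of convex functions from $\mathbb R^n$ to $\overline{\mathbb R}$. For $a^*\in\partial\varphi(a)$ put

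$$E_t^{a^*}(u)=\frac2t\big[\varphi_t(u)-\varphi(a)-\langle a^*,u-a\rangle\big]=\frac2t\big[\varphi_t(u)+\varphi^*(a^*)-\langle a^*,u\rangle\big].$$

We say that the family is *bounded at $a$* if for each $a^*\in\partial\varphi(a)$ there is $R$ such that, for $0<t<1/R$,

$$\text{(a)}\ \ \inf_{B(a,Rt)}E_t^{a^*}<R,\qquad\qquad\text{(b)}\ \ E_t^{a^*}\ge-R(1+\|\cdot-a\|).\tag{5}$$

**Proposition 3.3.** *For almost every point of differentiability $a$ at which the family is bounded, we have, with $a^*=\nabla\varphi(a)$,*

$$\underline{\operatorname{elim}}\,E_t^{a^*}(a)=\liminf_{t\downarrow0}E_t^{a^*}(a).$$

*Proof.* The set where equality fails is a countable union of sets $P$ of diameter at most $1$ with the following property. There are constants $\alpha\in\mathbb R$, $c>0$ and $R\ge1$ such that every $a\in P$ satisfies $\|a^*\|\le R$, condition (5), and

$$E_t^{a^*}(a)\ge\alpha\quad(0<t<1/R),\qquad\underline{\operatorname{elim}}\,E_t^{a^*}(a)<\alpha-c .$$

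We show that such a set is null. Subtracting $\alpha t/2$ from $\varphi_t$ and increasing $R$, we may assume $\alpha=0$. Then

$$\varphi_t\ge\varphi\quad\text{on }P\qquad(0<t<1/R).\tag{6}$$

Let $\psi=\sup_{b\in P}\ell_b$. This is a finite convex function with $\ell_a\le\psi\le\varphi$ for $a\in P$, so it is differentiable at $a$ with tangent $\ell_a$. By (5)(b) at all points of $P$,

$$\varphi_t(u)\ge\psi(u)-2Rt\qquad\text{if }\operatorname{dist}(u,P)\le1\text{ and }t<1/R.\tag{7}$$

Put

$$L=9R^2,\qquad\lambda=\frac c{c+L},\qquad\varepsilon=\min\Big\{\frac1{6n+6},\frac\lambda6\Big\}.$$

For $0<\delta<1$ let $U_\delta=\{u:0<\operatorname{dist}(u,P)\le\delta\}$. We claim that the hypothesis of Lemma 3.1 holds for $\psi$, $\delta$, $\varepsilon$, $U_\delta$ and $P$. This suffices, since $\operatorname{vol}U_\delta\to0$ as $\delta\downarrow0$.

Suppose that the claim fails at $a\in P$, and write $E_t=E_t^{a^*}$. There are arbitrarily small $t$ for which some $u\in B(a,\delta)$ has $E_t(u)<-c$. Fix such a pair with $2Rt\le1$, let $S=S(a,2Rt)$ be the section of $\psi$, and put $M=S-S$. By (7), $u\in S$. Since $\psi$ is differentiable at $a$, we may take $t$ so small that $B(a,Rt/\varepsilon)\subset S$. Then $B(0,Rt)\subset\varepsilon M$.

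By assumption, every translate of $\varepsilon S$ contained in $S$ meets $\overline P$. A translate of $2\varepsilon S$ contains a translate of $\varepsilon S$ in its interior. Hence

$$\text{every translate of }2\varepsilon S\text{ contained in }S\text{ meets }P.\tag{8}$$

We first bound $E_t$ from above on a central part of $S$. Given $s\in S$, use (8) to choose $b\in P$ in $s+2\varepsilon(S-s)$. By (5)(a) there is $b'\in B(b,Rt)$ with $\varphi_t(b')\le\ell_b(b')+Rt/2$. Moreover

$$\ell_b(b')-\ell_a(b')\le\psi(b)-\ell_a(b)+2R^2t\le4R^2t .$$

Thus $b'$ belongs to the convex set $G=\{E_t\le L\}$. With $s_0$ the centroid of $S$, we obtain from (4)

$$S\subset G+3\varepsilon M\subset G+\tfrac12(S-s_0).$$

Comparing support functions gives $s_0+\frac12(S-s_0)\subset\overline G$. Therefore $S'=s_0+\frac13(S-s_0)$ is contained in $G$.

By convexity, $E_t<-(1-\lambda)c+\lambda L=0$ on $(1-\lambda)u+\lambda S'$. This set is a translate of $\frac\lambda3S$ contained in $S$, so it meets $P$ by (8). But (6) and $\varphi\ge\ell_a$ give $E_t\ge0$ on $P$, a contradiction. $\square$

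We pass to points where $\varphi$ is not differentiable. For $0\le k\le n$ put

$$\Sigma_k=\{a:\partial\varphi(a)\ne\emptyset,\ \dim\partial\varphi(a)=k\}.$$

This set has $\sigma$-finite $\mathcal H^{n-k}$ measure [1], and *almost every point of $\Sigma_k$* will always refer to $\mathcal H^{n-k}$.

**Theorem 3.4.** *For almost every $a\in\Sigma_k$ at which the family is bounded,*

$$\underline{\operatorname{elim}}\,E_t^{a^*}(a)=\underline{\operatorname{nlim}}\,E_t^{a^*}(a)\in\mathbb R\qquad\text{for all }a^*\in\operatorname{ri}\partial\varphi(a).\tag{9}$$

*Proof.* For $k=0$ this follows from Proposition 3.3, so let $k\ge1$.

By a *chart* we mean a choice of $k$ coordinates, used to write $u=(u_1,u_2)\in\mathbb R^{n-k}\times\mathbb R^k$, together with a vector $y\in\mathbb Q^k$. A point $a\in\Sigma_k$ belongs to the chart if $y$ is interior to the projection of $\partial\varphi(a)$ on $\mathbb R^k$. This projection is then injective on $\partial\varphi(a)$, so there is exactly one subgradient of the form $a^*=(a_1^*,y)$, and it is relatively interior. There are countably many charts. For each $a\in\Sigma_k$, the subgradients obtained from the charts containing $a$ are dense in $\partial\varphi(a)$.

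Fix a chart and a point $a$ in it. There are $c_1,\dots,c_k$ with $a^*\pm c_i\in\partial\varphi(a)$ whose second components form a basis of $\mathbb R^k$. Hence, for some integer $j\ge\|a^*\|$ and all $u$,

$$\varphi(u)-\varphi(a)-\langle a^*,u-a\rangle\ge\max_i|\langle c_i,u-a\rangle|\ge\frac{\mu(u)}j,\tag{10}$$

where $\mu(u)=(\|u_2-a_2\|-j\|u_1-a_1\|)^+$.

If $b$ is another point of the chart with the same $j$, then

$$\mu(b)/j\le\langle b^*-a^*,b-a\rangle\le2j\|b_1-a_1\|,$$

so $\|b_2-a_2\|\le3j^2\|b_1-a_1\|$. The points of the chart thus lie on countably many Lipschitz graphs over $\mathbb R^{n-k}$. In particular, a subset of the chart is $\mathcal H^{n-k}$-null if its projection on $\mathbb R^{n-k}$ is null.

Define

$$\tilde\varphi(u_1)=\inf_{u_2}\{\varphi(u_1,u_2)-\langle y,u_2\rangle\},$$

and define $\tilde\varphi_t$ in the same way. These functions depend only on the chart. By (10), the infimum defining $\tilde\varphi$ is attained and $\tilde\varphi$ is closed, proper and convex. Its only subgradient at $a_1$ is $a_1^*$, so it is differentiable there [15, Theorem 25.1]. The corresponding quotients are $\tilde E_t(u_1)=\inf_{u_2}E_t^{a^*}(u_1,u_2)$.

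Suppose that the family is bounded at $a$. Applying (5)(b) to the subgradients $a^*\pm c_i$ gives

$$E_t^{a^*}(u)\ge\frac{2\mu(u)}{jt}-R(1+\|u-a\|).$$

Since $\|u-a\|\le\mu(u)+(1+j)\|u_1-a_1\|$, there is $R'$ such that, for small $t$,

$$E_t^{a^*}(u)\ge\frac{\mu(u)}{jt}-R'(1+\|u_1-a_1\|).\tag{11}$$

Thus $(\tilde\varphi_t)$ satisfies (5)(b) at $a_1$, and it clearly inherits (5)(a). Inequality (11) also shows that $E_t^{a^*}(a_1,u_2)\le\beta$ forces $\|u_2-a_2\|\le j(\beta+R')t$. For $a_1$ outside a null set we therefore have

$$\underline{\operatorname{nlim}}\,E_t^{a^*}(a)\le\liminf_{t\downarrow0}\tilde E_t(a_1)=\underline{\operatorname{elim}}\,\tilde E_t(a_1)\le\underline{\operatorname{elim}}\,E_t^{a^*}(a).$$

The equality is Proposition 3.3, and is trivial if $k=n$.

Discarding the exceptional sets of all charts, we obtain the equality in (9) for a dense set of $a^*\in\partial\varphi(a)$. Both sides are finite on $\partial\varphi(a)$ by (5). Both are concave in $a^*$, being obtained from affine functions by infima, lower limits and monotone limits. They are therefore continuous on $\operatorname{ri}\partial\varphi(a)$, and agree there. $\square$

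**Theorem 3.5.** *Assume that $\varphi\le\underline{\operatorname{elim}}\,\varphi_t$. Suppose that, for almost every $a\in\Sigma_k$, the family is bounded at $a$ and the two nontangential limits of $E_t^{a^*}$ at $a$ agree for all $a^*\in\operatorname{ri}\partial\varphi(a)$.*

*Then, for almost every $a\in\Sigma_k$ and all $a^*\in\operatorname{ri}\partial\varphi(a)$, the functions $E_t^{a^*}$ epiconverge on $\mathbb R^n$ to a closed proper convex function. Its value at $a$ is the nontangential limit.*

*Proof.* By Theorem 3.4 there is a null set $Z\subset\Sigma_k$ such that, for $b\in\Sigma_k\setminus Z$ and $a^*\in\operatorname{ri}\partial\varphi(b)$, the limits of $E_t^{a^*}$ at $b$ satisfy

$$\overline{\operatorname{elim}}\le\overline{\operatorname{nlim}}=\underline{\operatorname{nlim}}=\underline{\operatorname{elim}}\in\mathbb R .\tag{12}$$

Let $a\in\Sigma_k$, $a^*\in\operatorname{ri}\partial\varphi(a)$ and $\Phi=\partial\varphi^*(a^*)$. The nonnegative expression $\varphi(b)+\varphi^*(b^*)-\langle b^*,b\rangle$ is affine in $b^*\in\partial\varphi(a)$ for fixed $b$, and affine in $b\in\Phi$ for fixed $b^*$. A nonnegative affine function on a convex set which vanishes at a relative interior point vanishes identically. It follows that $\Phi$ does not depend on the choice of $a^*$, and that $\partial\varphi(b)=\partial\varphi(a)$ for $b\in\operatorname{ri}\Phi$. So (12) holds at every $b\in\operatorname{ri}\Phi\setminus Z$.

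Take a chart containing $a$; for $k=0$, simply take $\tilde\varphi=\varphi$. By (10), $\langle c_i,b-a\rangle=0$ on $\Phi$, so $b_2$ is an affine function of $b_1$ there. Thus $b\mapsto b_1$ maps $\Phi$ homeomorphically onto the face of $\tilde\varphi$ at $a_1$. The projection of $Z$ is null. By Lemma 3.2, $\Phi\setminus Z$ is therefore dense in $\Phi$ for almost every $a\in\Sigma_k$.

Finally, $\varphi(u)+\varphi^*(a^*)-\langle a^*,u\rangle>0$ outside $\Phi$. Since $\varphi\le\underline{\operatorname{elim}}\,\varphi_t$, this gives

$$\underline{\operatorname{elim}}\,E_t^{a^*}=+\infty\quad\text{outside }\partial\varphi^*(a^*).\tag{13}$$

Lemma 2.1 completes the proof. $\square$

## 4. PSEUDO-DERIVATIVES

We return to $f$, and normalize it so that $x=0$ and $f(0)=0$. Then $f^*\ge0$, with equality exactly on $K$. We apply Section 3 to two mutually conjugate families:

$$\begin{aligned}
&\text{(I)}&&\varphi=f'_x,&&\varphi_t(u)=f(tu)/t,&&E_t^{v^*}=\Delta_t^{v^*};\\
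&\text{(II)}&&\varphi=\chi_K,&&\varphi_t(w^*)=f^*(w^*)/t,&&E_t^{v}=(D_t^v)^*.
\end{aligned}$$

The last identity follows from the change of variable $z=tv+\frac12t^2w$ in the conjugate. Both families satisfy $\varphi\le\underline{\operatorname{elim}}\,\varphi_t$.

Family (I) is bounded at $v$ whenever $f$ is parabolically bounded in that direction. Family (II) is bounded at $v^*$ whenever $f$ is parabolically bounded in every direction $v\in N_K(v^*)$; this follows from (3) and $(D_t^v)^*(v^*)=0$. The respective sets $\Sigma_k$ are

$$V_k=\{v:K_v\neq\emptyset,\ \dim K_v=k\},\qquad V_k^*=\{v^*\in K:\dim N_K(v^*)=k\},$$

each carrying the measure $\mathcal H^{n-k}$. In particular, $V_0$ has full Lebesgue measure in $\operatorname{dom}f'_x$. If $K$ has interior, $V_1^*$ has full surface measure in its boundary.

Our first result does not assume that either derivative exists.

**Theorem 4.1.** *Let $0\le k\le n$.*

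(a) *For almost every $v\in V_k$ in which $f$ is parabolically bounded, and all $v^*\in\operatorname{ri}K_v$,*
$$\underline{\operatorname{elim}}\,\Delta_t^{v^*}(v)=\inf_w\{\underline{\operatorname{elim}}\,D_t^v(w)-\langle v^*,w\rangle\}.$$

(b) *For almost every $v^*\in V_k^*$ such that $f$ is parabolically bounded in all directions of $N_K(v^*)$, and all $v\in\operatorname{ri}N_K(v^*)$,*
$$\overline{\operatorname{elim}}\,\Delta_t^{v^*}(v)=\overline{\operatorname{nlim}}\,\Delta_t^{v^*}(v).$$

*Proof.* For (a), apply Theorem 3.4 to (I) and use Proposition 2.3(a). For (b), apply it to (II) and use Proposition 2.3(b) and (c). $\square$

The identity in (a), required in all critical directions, is the definition of parabolic regularity. We next obtain existence of the derivatives.

**Theorem 4.2.** *Suppose that $d^2f(x;v,\cdot)$ exists and is proper for almost every $v\in V_k$. Then, for almost every $v\in V_k$, the derivative $f''_{x,v^*}$ exists and satisfies (1) for every $v^*\in\operatorname{ri}K_v$, and*

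$$d^2f(x;v,w)=\sup_{v^*\in\operatorname{ri}K_v}\{f''_{x,v^*}(v)+\langle v^*,w\rangle\}\qquad(w\in\mathbb R^n).\tag{14}$$

*Proof.* By Proposition 2.3(a), Theorem 3.5 applies to (I). It gives the existence of $f''_{x,v^*}$ and formula (1).

The conjugate $h$ of $d^2f(x;v,\cdot)$ is the epilimit of $(D_t^v)^*$. These functions vanish on $K_v$, and $h=+\infty$ outside $K_v$ by (13) for family (II). Thus $\operatorname{dom}h=K_v$, and (1) says that $h(v^*)=-f''_{x,v^*}(v)$ on $\operatorname{ri}K_v$. The supremum defining $h^*$ may be restricted to $\operatorname{ri}\operatorname{dom}h$, which gives (14). $\square$

**Theorem 4.3.** *Suppose that, for almost every $v^*\in V_k^*$, the derivative $f''_{x,v^*}$ exists and $f$ is parabolically bounded in all directions of $N_K(v^*)$. Then, for almost every $v^*\in V_k^*$, the derivative $d^2f(x;v,\cdot)$ exists and satisfies (1) for every $v\in\operatorname{ri}N_K(v^*)$.*

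*Proof.* By Proposition 2.3(b), Theorem 3.5 applies to (II). For the pairs in question, $(D_t^v)^*$ epiconverges to a closed proper convex function $h$ with $h(v^*)=-f''_{x,v^*}(v)$. Hence $D_t^v$ epiconverges to $h^*$, and (1) is the identity $h^{**}(v^*)=h(v^*)$. $\square$

We can now answer the question about (H).

**Corollary 4.4.** *The following are equivalent:*

(a) *the limit $\theta(v)=\lim_{t\downarrow0}2[f(x+tv)-f(x)-tf'_x(v)]/t^2$ exists and is finite for Lebesgue almost every $v\in\operatorname{dom}f'_x$;*

(b) *for Lebesgue almost every $v\in\operatorname{dom}f'_x$ and every $v^*\in K_v$, the derivative $f''_{x,v^*}$ exists and (H) holds.*

*Proof.* Clearly (b) implies (a). Assume (a). For almost every $v\in V_0$, Proposition 3.3 gives

$$\theta(v)=\underline{\operatorname{elim}}\,\Delta_t^{v^*}(v)\le\underline{\operatorname{nlim}}\,\Delta_t^{v^*}(v)\le\overline{\operatorname{nlim}}\,\Delta_t^{v^*}(v)\le\theta(v).$$

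Apply Theorem 3.5 with $k=0$. $\square$

The chain rule [8, Theorem 4.4] imposes (H) on the outer function. For finite outer functions, parabolic differentiability is enough in almost every direction.

**Corollary 4.5.** *Let $g:\mathbb R^m\to\mathbb R$ be convex and $F:\mathbb R^n\to\mathbb R^m$ of class $C^2$. Suppose that $d^2g(F(y);v,\cdot)$ exists and is finite for all $v\in DF(y)\mathbb R^n$. Define $K_h$ and $V_k$ from $K=DF(y)^*\partial g(F(y))$. Then, for almost every $h\in V_k$ and all $h^*\in\operatorname{ri}K_h$, the derivative $(g\circ F)''_{y,h^*}$ exists, and*

$$(g\circ F)''_{y,h^*}(h)=\inf_w\big\{d^2g\big(F(y);DF(y)h,\,DF(y)w+D^2F(y)hh\big)-\langle h^*,w\rangle\big\}.$$

*Proof.* On $B(y,1)$, the function $g\circ F$ is the supremum of the functions $\langle z^*,F\rangle-g^*(z^*)$ over a bounded set of $z^*$. Hence

$$f=g\circ F+\tfrac r2\|\cdot-y\|^2+\chi_{B(y,1)}$$

is convex for large $r$. By [8, Theorems 4.2 and 4.3], $\partial f(y)=K$, and the parabolic derivative of $g\circ F$ exists and equals the term $d^2g(\cdots)$ above. The quadratic term does not affect the existence of either derivative, and adds $r\|h\|^2$ to both. Apply Theorem 4.2. $\square$

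## 5. EXAMPLES

Throughout this section $x=0$. The first two examples show that Theorems 4.2 and 4.3 cannot exchange their measures. They are built from the same norm on $\mathbb R^2$.

For $l\ge2$ let $\mathcal R_l$ be the union of the rays whose arguments are multiples of $2\pi/2^l$. We call all these rays, and their points, *dyadic*. Let $p_l$ be the norm which equals $\|\cdot\|$ on $\mathcal R_l$ and is linear between consecutive rays. With $m_l=4^{-l^2}$, put

$$p=\sum_{j\ge2}m_jp_j,\qquad q_l=\sum_{j\ge2}m_jp_{\min(j,l)},\qquad A=\{p\le1\},\qquad\delta_l=\max_Aq_l-1 .$$

The norms $q_l$ decrease to $p$, agree with $p$ on $\mathcal R_l$, and satisfy $q_l\le(1+\delta_l)p$. The set $A$ is strictly convex, since $p$ is linear on no sector. At a nondyadic point, $p$ can be differentiated term by term.

**Lemma 5.1.** *The ratio $\delta_l/(4^{-l}m_{l+1})$ lies between two positive constants. Moreover, there are $c,C>0$ such that every nondyadic $z$ with $p(z)=1$ has the following properties:*

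(a) *$q_l(z)\ge1+c\delta_l$ for infinitely many $l$;*

(b) *there are $z_l\in\mathcal R_l$ with $p(z_l)=1$, $z_l\to z$ and $\langle\nabla p(z),z_l\rangle\ge1-Cm_{l+2}$.*

*Proof.* Put $\beta_l=1/\cos(\pi/2^l)-1$, which is comparable to $4^{-l}$. We have

$$m_{l+1}(p_l-p_{l+1})\le q_l-p\le2m_{l+1}\beta_l\|\cdot\| .$$

A sector of $\mathcal R_{l+1}$ is spanned by unit vectors $b\in\mathcal R_l$ and $b'\notin\mathcal R_l$, and on it $(p_l-p_{l+1})(sb+s'b')=s'\beta_l$. On the half of the sector adjacent to $b'$, this is at least $\beta_l\|sb+s'b'\|/2$. The estimate for $\delta_l$ follows.

A point $z$ lies in such a half sector whenever the binary digits of ranks $l+1$ and $l+2$ of $\arg z/2\pi$ differ. This happens infinitely often if $z$ is nondyadic, which gives (a).

For (b), take $z_l$ on the ray $b$ of the sector containing $z$. In the identity

$$1-\langle\nabla p(z),z_l\rangle=\sum_jm_j\big[p_j(z_l)-\langle\nabla p_j(z),z_l\rangle\big],$$

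the brackets are uniformly bounded and vanish for $j\le l+1$. $\square$

**Example 1.** *There is a Lipschitz convex function on $\mathbb R^2$, parabolically bounded in all directions, for which $f''_{0,v^*}$ exists for every $v^*\in K$, while $d^2f(0;v,\cdot)$ exists for no nondyadic $v$.*

Let

$$f=\max\Big\{p,\ \sup_l\,(q_l-\delta_l^2)\Big\}.$$

Since $\delta_lp-\delta_l^2\le p^2/4$, we have $p\le f\le p+p^2/4$. Thus $f'_0=p$, and $f$ is parabolically bounded in all directions.

If $u\in\mathcal R_l$ and $p(u)=1$, then $f(tu)=t$ for $t\le\delta_{l-1}$. Indeed, $q_j(u)=1$ for $j\ge l$, and $t\delta_j\le\delta_j^2$ for $j<l$.

Let $p(v)=1$ and $v^*\in K_v$. If $v$ is dyadic, then $\Delta_t^{v^*}(v)=0$ for small $t$. Otherwise $v^*=\nabla p(v)$, and Lemma 5.1(b) with $z=v$ gives

$$\Delta_t^{v^*}(z_l)\le2Cm_{l+2}/\delta_l\qquad(\delta_l<t\le\delta_{l-1}).$$

The right side tends to $0$. By homogeneity and (13), $f''_{0,v^*}=\chi_{N_K(v^*)}$ for every $v^*\in K$.

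Now let $v$ be nondyadic with $p(v)=1$. At $t=\delta_l$ we have $D_t^v(0)\le2\delta_{l+1}/\delta_l\to0$. For $l$ as in Lemma 5.1(a) and $t=2\delta_l/c$, we have $D_t^v(0)\ge c^2/2$. The functions $D_t^v$ have a common Lipschitz constant, so they cannot epiconverge. $\square$

**Example 2.** *There is a finite convex function on $\mathbb R^2$ with $K=A$, for which $d^2f(0;v,\cdot)$ exists and is finite for every $v$, while $f''_{0,z}$ exists for no nondyadic boundary point $z$ of $K$.*

Let $p^\circ$ and $q_l^\circ$ be the dual norms. The $q_l^\circ$ increase with $l$, and $p^\circ/(1+\delta_l)\le q_l^\circ\le p^\circ$. Put $\tau_l=8^{-l}m_l$, so that

$$m_{l+1}/\tau_l\to0,\qquad\delta_l/\tau_l\to0,\qquad\tau_{l+1}/\delta_l\to0 .$$

Define

$$\rho_l(s)=s+\int_0^s\min(r,\tau_l)\,dr,\qquad f=\sup_l\rho_l\circ q_l^\circ .$$

Then $f$ is convex and $p^\circ\le f\le p^\circ+\frac12(p^\circ)^2$, so $K=A$. The direction $v=0$ is trivial. Let $p^\circ(v)=1$ and write $K_v=\{z\}$.

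If $z\in\mathcal R_l$, then $q_l^\circ(v)=1$ and $D_t^v(0)=1$ for $t\le\tau_l$. If $z$ is nondyadic, then $v=\nabla p(z)$, and $q_l^\circ(v)\ge1-Cm_{l+2}$ by Lemma 5.1(b). Hence

$$1\ge D_t^v(0)\ge q_l^\circ(v)^2-2Cm_{l+2}/\tau_{l+1}\qquad(\tau_{l+1}<t\le\tau_l).$$

In both cases $D_t^v(0)\to1$.

A subgradient $z'\in\partial f(tu)$ satisfies $\langle z',u\rangle\ge p^\circ(u)$. As $t\downarrow0$ and $u\to v$, its cluster points therefore lie in $K_v=\{z\}$. By the mean value theorem, $D_t^v(w)\to1+\langle z,w\rangle$ uniformly on bounded sets. So the parabolic derivative exists.

Suppose now that $z$ is nondyadic. For $t=\tau_l/2$ and $p^\circ(u)\le2$, the $l$th term in the definition of $f$ gives

$$\Delta_t^z(u)\ge\frac{p^\circ(u)^2}{(1+\delta_l)^2}-\frac{4\delta_l}t .$$

Thus $\overline{\operatorname{elim}}\,\Delta_t^z(v)\ge1$.

Next take $l$ as in Lemma 5.1(a), choose $v_l\in\partial q_l(z)$, and put

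$$t=\sqrt{\tau_{l+1}\delta_l},\qquad\varepsilon=\frac t{2\delta_l},\qquad u=(1-\varepsilon)v+\varepsilon v_l .$$

Then $\varepsilon\to0$ and $u\to v$. Since $q_l^\circ(v_l)=1$ and $\langle z,v_l\rangle=q_l(z)$, we have

$$q_l^\circ(u)\le1,\qquad p^\circ(u)\le1+t/2,\qquad\langle z,u\rangle\ge1+ct/2 .$$

Use $\rho_j(s)\le s+s^2/2$ for $j\le l$, and $\rho_j(s)\le(1+\tau_{l+1})s$ for $j>l$. This gives $f(tu)\le t(1+t/2)(1+\tau_{l+1})$, and hence

$$\Delta_t^z(u)\le1-c+4\tau_{l+1}/t .$$

So $\underline{\operatorname{elim}}\,\Delta_t^z(v)\le1-c$, and $f''_{0,z}$ does not exist. $\square$

The last two examples concern the remaining assumptions. In both, $t_l=2^{-4^l}$ for $l\ge1$, so that $t_{l+1}=t_l^4$.

**Example 3.** *Without parabolic boundedness, the identity in Theorem 4.1(a) can fail in almost every direction.*

Let $\gamma_l$ be the even convex $C^1$ function with $\gamma_l(0)=0$ whose second derivative is $|s|^{-1/2}$ for $t_{l+1}<|s|<t_l$ and zero elsewhere. Take a dense sequence $(n_l)$ in the unit circle, and put

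$$f(u)=\sum_l\gamma_l(\langle n_l,u\rangle).$$

This function is Lipschitz and $0\le f\le\frac43\|\cdot\|^{3/2}$, so $K=\{0\}$. For a unit vector $u\perp n_l$ we have $f(t_lu)\le2t_l\sqrt{t_{l+1}}=2t_l^3$. Hence $\underline{\operatorname{elim}}\,\Delta_t^0$ vanishes identically.

By the Borel–Cantelli lemma, almost every unit vector $v$ satisfies $|\langle n_l,v\rangle|\ge l^{-2}$ for large $l$. For $t_{l+1}<t\le t_l$ and $s=t/(l+1)^2$ we then have

$$f(tv)\ge\gamma_l(s)+\gamma_{l+1}(s)\ge s^{3/2}/8 .$$

Thus $D_t^v(0)\to\infty$. Since $f$ is Lipschitz, $\underline{\operatorname{elim}}\,D_t^v\equiv+\infty$. $\square$

**Example 4.** *Corollary 4.4 fails in Hilbert space for the Mosco derivatives of [8].* (On pointwise and Mosco second derivatives in this setting, see also [4].)

Define $\gamma_l$ as before, with $1$ in place of $|s|^{-1/2}$. Then $\sum_l\gamma_l(s)=s^2/2$ near $0$. On $\ell^2$, with basis $e_0,e_1,\dots$, put

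$$f(u)=\sum_{l\ge1}\gamma_l(u_0+u_l).$$

We have $0\le\Delta_t^0\le4\|\cdot\|^2$, so $K=\{0\}$ and the quotients are locally equi-Lipschitz. Since $u_l\to0$ and each $\gamma_l$ vanishes near $0$, we get $\Delta_t^0(u)\to u_0^2$ for every $u$. A Mosco limit would therefore equal $1$ at $e_0$.

However, $e_0-e_l$ converges weakly to $e_0$, and $\Delta_{t_l}^0(e_0-e_l)\le2t_{l+1}/t_l\to0$. So $f''_{0,0}$ does not exist, and (H) holds in no direction. $\square$

*Remark.* We do not know whether parabolic boundedness in Theorem 4.3 can be weakened to finiteness of $f''_{x,v^*}$ on $N_K(v^*)$.
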